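# Exact Variance-Aware Regret for Undiscounted Reinforcement Learning in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization along one trajectory of an unknown finite Markov Decision Process (MDP) with the average-reward objective. For ergodic MDPs with $S$ states, Talebi and Maillard (2018) proved a regret bound with leading term $\widetilde O\big(\sqrt{ST\sum_{s,a}\mathbf V^\star_{s,a}}\big)$, where $\mathbf V^\star_{s,a}$ is the local variance of the bias function. Later work removed the factor $\sqrt S$ in the worst case, up to logarithms. We determine the best possible coefficient of $\sqrt T$ **exactly, around every communicating MDP** $M$. It is the value $\mathfrak C(M)$ of a Gaussian game played on the optimal stationary distributions of $M$, whose noise variances are the local variances $\sigma^2_{s,a}$ of reward plus bias. No algorithm has worst-case expected regret below $(\mathfrak C(M)-o(1))\sqrt T$ near $M$. One algorithm, with no prior knowledge, attains this value around all $M$ simultaneously, and it has a finite-time bound with a gap-free remainder. We also prove $\mathfrak C(M)\le\sqrt{8\sum_{s,a}\sigma_{s,a}^2}$, and we show that $\mathfrak C(M)$ can be polynomially smaller than the leading terms of earlier variance-aware bounds.

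## 1. Introduction

Let $M$ be an MDP with $S\ge2$ states and $A\ge2$ actions, and let $\mathcal Z=\mathcal S\times\mathcal A$. We write $s_z$ for the state of a pair $z$. At time $t$ the learner plays a pair $z_t=(s_t,a_t)$ and receives a reward $R_t\in[0,1]$ with mean $r_{z_t}$ and variance $v_{z_t}$. Independently of that reward, it moves to $s_{t+1}\sim p_{z_t}$. The learner knows only $\mathcal S$, $\mathcal A$ and the horizon $T$. There are no resets, and the initial state is arbitrary.

We assume that $M$ is communicating, with diameter $D$. The optimality equation
$$g^\star+b^\star(s)=\max_a\,(r_{s,a}+p_{s,a}b^\star)$$
then has a solution, and $g^\star$ is the optimal gain (Puterman, 1994). Applying the equation along a fastest route between two states shows that the span $\Psi$ of $b^\star$ is at most $D$. We fix a solution with values in $[0,D]$.

**Definition 1 (Regret).** The regret after $T$ steps is $\mathfrak R_T=Tg^\star-\sum_{t\le T}R_t$.

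**Definition 2 (Gap and local variance).** For $z\in\mathcal Z$, let
$$\varphi_z=g^\star+b^\star(s_z)-r_z-p_zb^\star\ge0,\qquad \mathbf V_z^\star=\mathbb V_{p_z}(b^\star),\qquad \sigma_z^2=\mathbf V^\star_z+v_z .$$

Telescoping gives
$$\mathfrak R_T=\sum_{t\le T}\varphi_{z_t}+\sum_{t\le T}\chi_t+b^\star(s_{T+1})-b^\star(s_1),\tag{1}$$
where $\chi_t=r_{z_t}+p_{z_t}b^\star-R_t-b^\star(s_{t+1})$ is a martingale difference with conditional variance $\sigma^2_{z_t}$.

The main theorem of Talebi and Maillard (2018) concerns KL-UCRL in ergodic MDPs. At confidence level $\delta$, its leading term has order
$$\Big(\sqrt{S\textstyle\sum_z\mathbf V_z^\star}+S\sqrt A+D\Big)\sqrt{T\log(SA\log(T)/\delta)} .$$
They ask whether the extra $\sqrt S$ can be removed. We ask more generally for the smallest coefficient that such a bound can have. A fixed MDP admits logarithmic regret, with constants that blow up when policies are nearly tied. The purpose of a $\sqrt T$ bound is to remain valid near such ties, so we measure it by the worst case over a small neighborhood of $M$.

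**Main contributions.** We define a quantity $\mathfrak C(M)$ and prove three results.

1. The worst-case expected regret of every algorithm near $M$ is at least $(\mathfrak C(M)-o(1))\sqrt T$ (Theorem 8).
2. A single algorithm matches this bound, including the constant, at every communicating MDP (Theorem 13).
3. We have $\mathfrak C(M)\le\sqrt{8\sum_z\sigma_z^2}$ and $\mathfrak C(M)\le\sqrt{d(4\Psi+2)}$, where $d$ counts ties between optimal decisions (Corollary 12). The second bound involves neither $S$ nor $A$.

A variant of the algorithm has a high-probability bound with leading term at most $7\sqrt{T\log(4/\delta)\sum_z\sigma_z^2}$. Since $\sum_z\sigma_z^2\le\sum_z\mathbf V_z^\star+SA/4$, this removes the factor $\sqrt S$, the term $D\sqrt T$, the iterated logarithm and the ergodicity assumption from the bound above.

These improvements concern the leading term. Our remainder is of order $T^{7/15}$ plus a polynomial of large degree in $S$, $A$ and a mixing time. We do not claim computational efficiency.

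**Related work.** Jaksch et al. (2010) proved the lower bound $\Omega(\sqrt{DSAT})$. The rate $\widetilde O(\sqrt{\Psi SAT})$ was attained by Zhang and Ji (2019), and tractably by Boone and Zhang (2024).

The strongest variance-dependent result we know is that of Zamir et al. (2026a). For weakly communicating MDPs with known rewards and a given $H\ge2\Psi$, they obtain $\widetilde O(\sqrt{SA\,\mathrm{Var}}+HS^2A)$, where $\mathrm{Var}$ is a cumulative variance along the trajectory. Their remainder is smaller than ours. Their leading term carries logarithms and can exceed ours by polynomial factors (Table 1).

In episodic MDPs, Zamir et al. (2026b) remove the logarithms from the worst-case rate, up to a universal constant. Xu et al. (2021) show how ties enter episodic gap-dependent bounds. The optimal coefficient of $\log T$ at a fixed MDP is a different question, studied by Burnetas and Katehakis (1997), Boone and Maillard (2025), and Boone (2025).

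Our criterion is the local asymptotic minimax criterion of Hájek and Le Cam (see van der Vaart, 1998). Diffusion limits of bandits were developed by Kuang and Wager (2021) and Fan and Glynn (2021). Closest in spirit is Adusumilli (2021), who characterizes optimal bandit risk through a Gaussian limit. In an MDP, the feasible sampling frequencies and the bias are themselves unknown, and the learner can reach a pair only by walking to it. Our reduction shows that these difficulties do not affect the coefficient of $\sqrt T$.

## 2. Background Material and the GaussSim Algorithm

We first describe the stationary behavior of an MDP, then the game, and then the algorithm.

**Definition 3 (Loops).** A *loop* is a set $C=\{(s,\pi(s)):s\in R\}$, where $R$ is a recurrent class of a deterministic stationary policy $\pi$. Its stationary distribution on $\mathcal Z$ is denoted $\mu_C$. For $E\subseteq\mathcal Z$, let $E^\circ$ be the union of the loops contained in $E$. We call $E$ *closed* if $E=E^\circ\neq\emptyset$.

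Let $\mathcal K(E)$ be the set of probability vectors $\mu$ supported in $E$ that satisfy the flow equations $\sum_a\mu(s,a)=\sum_z\mu(z)p_z(s)$ for all $s$. For such $\mu$ and every $h\in\mathbb R^{\mathcal S}$,
$$\sum_z\mu(z)\big(r_z+p_zh-h(s_z)\big)=\langle\mu,r\rangle=g^\star-\langle\mu,\varphi\rangle .\tag{2}$$

**Definition 4 (Mixing time).** Let $\tau$ be the largest expected hitting time of a set $U\subseteq\mathcal S$ under a deterministic stationary policy $\pi$. The maximum is over all initial states and all $(\pi,U)$ such that $U$ is reachable from every state under $\pi$.

Every communicating MDP has $1\le D\le\tau<\infty$. In ergodic MDPs, $\tau$ is the mixing time $T_M$ in the remainder of Talebi and Maillard (2018). Boone (2025) uses a related notion of policy diameter. The next lemma is proved in Appendix D.

**Lemma 5 (Properties of loops).** Let $C$ be a loop and let $\kappa=2SA\tau$.

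1. Every $\mu\in\mathcal K(E)$ is a mixture of at most $SA$ distributions of loops in $E$. The set $\mathcal Z$ is closed.
2. We have $\mu_C\ge1/(2\tau)$ on $C$. If $E$ is closed, some $\bar\mu\in\mathcal K(E)$ satisfies $\bar\mu\ge1/\kappa$ on $E$.
3. If $|p_zf-f(s_z)|\le x$ for all $z\in C$, then $f$ varies by at most $\tau x$ on the states of $C$.
4. If $C$ is followed for $\ell\ge1$ steps from one of its states, the number $N(z)$ of plays of $z$ satisfies $\mathbb E|N(z)-\ell\mu_C(z)|\le2\tau\sqrt\ell$.
5. Let $\max_z\|p'_z-p_z\|_1\le x\le1/\tau$. If $M$ is ergodic, or if $p'_z\ll p_z$ for all $z$, then $p'$ has the same loops as $p$. Whenever the loops are the same, $p'$ is communicating, $\tau'\le2\tau$, and $\|\mu'_C-\mu_C\|_\infty\le\tau x$.

**Definition 6 (Gaussian game).** Let $E$ be closed. In the game $(p,E,\sigma)$, each $z\in E$ has a path
$$X_z(u)=\theta_zu+\sigma_zW_z(u),\qquad u\ge0,$$
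where the drift $\theta$ is unknown and the $W_z$ are independent standard Brownian motions.

A strategy divides the time interval $[0,1]$ into a bounded number of rounds. At the start of each round it chooses, possibly at random, a duration and a vector in $\mathcal K(E)$. Write $\mu_t$ for the vector in use at time $t$. By that time the strategy has seen $X_z$ on $[0,u_z(t)]$, where $u_z(t)=\int_0^t\mu_{t'}(z)\,dt'$. Its loss is
$$\mathcal L=\int_0^1\Delta_\theta(\mu_t)\,dt,\qquad\Delta_\theta(\mu)=\max_{\mu'\in\mathcal K(E)}\langle\mu'-\mu,\theta\rangle .$$
We set
$$G_B(p,E,\sigma)=\inf_{\text{strategies}}\ \sup_{\|\theta\|_\infty\le B}\mathbb E\mathcal L,\qquad G(p,E,\sigma)=\sup_{B>0}G_B(p,E,\sigma).$$

Note that $0\le\Delta_\theta\le2\|\theta\|_\infty$. We may describe strategies of total duration above one, since stopping them at time one only lowers the loss.

**Definition 7 (Local complexity).** For $\varepsilon\ge0$, let
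$$\mathcal Z_\varepsilon=\{z:\varphi_z\le\varepsilon\}^\circ,\qquad\mathfrak C_\varepsilon(M)=G(p,\mathcal Z_\varepsilon,\sigma),\qquad\mathfrak C(M)=\mathfrak C_0(M).$$

By (2), $\mathcal Z_0$ is the union of the loops of gain $g^\star$. By Lemma 5(3), two solutions $b^\star$ differ by a constant on each such loop. Hence $\mathfrak C(M)$ does not depend on the choice of $b^\star$.

**The GaussSim algorithm.** The algorithm discards clearly bad pairs. It then runs a strategy for the game on paths built from real observations. Its parameters are a number $\bar\tau\ge1$ and an integer $m$ with $2\le m\le T^{1/14}$. We round $T$ up to a multiple of $m$ and put $n=T/m$.

All loops, and their distributions $\hat\mu_C$, are computed from the kernel $\hat p$ of Step 1. The algorithm uses two operations.

- To *travel* to $U$, follow until arrival a deterministic policy under which $U$ is reachable from every state according to $\hat p$. This needs only the rows of $\hat p$ at states outside $U$.
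- To *sample $z$ $\ell$ times within $E$*, travel to $s_z$. Then follow a loop $C$ with $z\in C\subseteq E$ until $z$ has been played $\ell$ times.

> **Algorithm 1: GaussSim.**
>
> **Step 1 (Exploration).** Let $n_0=\lceil T^{1/3}\rceil$. While some pair has fewer than $n_0$ plays, travel to the set of states having such a pair and play one. Let $\hat p_z$ be the empirical law of the first $n_0$ transitions from $z$.
>
> **Step 2 (Elimination).** Set $E_1=\mathcal Z$. For $k=1,\dots,k^\star=\lceil\log_2n\rceil$, let $n_k=2^k$ and $e_k=3S\bar\tau\sqrt{\log(4S^2AT/n_k)/n_k}$, and do the following.
>
> - Sample each $z\in E_k$ $n_k$ times within $E_k$. Let $\tilde r_z,\tilde v_z,\tilde p_z$ be the empirical estimates from these samples.
> - Minimize $g$ over $(g,h)\in\mathbb R\times[0,\bar\tau]^{\mathcal S}$, subject to $\psi_z:=g+h(s_z)-\tilde r_z-\tilde p_zh\ge0$ for all $z\in E_k$.
> - Set $E_{k+1}=\{z\in E_k:\psi_z\le4\bar\tau e_k\}^\circ$. If this set is empty, set $E_{k+1}=E_k$.
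>
> **Step 3 (Simulation).** Keep $g$, $h$ and the estimates of the last phase. Put $E=E_{k^\star+1}$, $e=e_{k^\star}$ and $B=5\bar\tau e\sqrt T$. Let $\tilde\sigma_z^2$ be $\tilde v_z+\mathbb V_{\tilde p_z}(h)$ rounded up to a multiple of $1/T$, and let $\hat\sigma_z^2=\tilde\sigma_z^2+m^{-3}$. Select a strategy that attains $G_B(\hat p,E,\hat\sigma)$ within $1/m$.
>
> From now on, each play of $z\in E$ gives an observation $y=R_t+h(s_{t+1})-h(s_t)-g$. The $i$-th block of $n$ observations of $z$ defines the increment of a path $\hat X_z$ over $[(i-1)/m,i/m]$ as
> $$T^{-1/2}\textstyle\sum_{\text{block}}y+m^{-2}\xi,$$
> with a fresh $\xi\sim N(0,1)$. Start the path at zero, and fill each interval with an independent Brownian bridge of variance rate $\hat\sigma_z^2$.
>
> Sample each $z\in E$ $4n$ times within $E$, to form a *reserve*. Then, for $j=1,\dots,m$:
>
> - Advance the strategy on $\hat X$ to time $j/m$. If it needs an incomplete block, declare a *shortage*, travel to a loop of $E$, and follow that loop until the end.
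> - Write the strategy's average choice over $[(j-1)/m,j/m]$ as $\sum_Cw_C\hat\mu_C$, with at most $SA$ loops. Travel to each of these loops in turn and follow it for $\lceil nw_C\rceil$ steps. Call each such segment a *run*.

The algorithm stops at time $T$. If no travel policy exists when one is needed, it plays arbitrarily from then on. Only finitely many games can occur in Step 3 for a given $T$, so selecting a strategy raises no measurability issue.

Step 1 follows the exploration principle of Kearns and Singh (2002). The confidence levels in Step 2 follow Auer and Ortner (2010).

## 3. Regret Lower Bound

Let $\mathcal N_x(M)$ be the set of MDPs $M'$ that have the same loops as $M$ and satisfy
$$\max_z\big(\|p'_z-p_z\|_1+|r'_z-r_z|+|v'_z-v_z|\big)\le x .$$
For $x\le1/\tau$, the condition on loops is automatic if $M$ is ergodic or if the perturbation creates no new transitions, by Lemma 5(5).

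**Theorem 8.** Let $M$ be communicating and let $x_T\sqrt T\to\infty$. For every sequence of algorithms, even one that depends on $M$,
$$\liminf_{T\to\infty}\ \sup_{M'\in\mathcal N_{x_T}(M)}\frac{\mathbb E_{M'}\mathfrak R_T}{\sqrt T}\ \ge\ \mathfrak C(M).$$

The lower bounds of Jaksch et al. (2010) and Talebi and Maillard (2018) use specially constructed MDPs, whereas Theorem 8 holds around every communicating MDP. Its proof, in Appendix A, converts any learning algorithm into a strategy for the game.

## 4. Comparison Inequalities and the Gaussian Game

This section collects the properties of the game that the regret analysis uses. The proofs are in Appendix B.

Removing pairs also removes sources of information, so the following monotonicity needs an argument.

**Lemma 9 (Monotonicity).** If $E'\subseteq E$ are closed, then $G(p,E',\sigma)\le G(p,E,\sigma)$. Moreover, $G$ is nondecreasing in each $\sigma_z$, and $G(p,E,c\sigma)=c\,G(p,E,\sigma)$ for $c>0$.

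The next lemma lets us solve an estimated game in place of the true one. It requires no lower bound on the variances.

**Lemma 10 (Stability).** Let $p$ and $p'$ have the same loops, and let $\eta>0$. Suppose that $\|\mu'_C-\mu_C\|_\infty\le\eta$ for all loops $C\subseteq E$, and that $\sigma_z'^2\le\sigma_z^2+\eta^3$ on $E$. Then
$$G_B(p',E,\sigma')\le G_B(p,E,\sigma)+10SA\tau'\,(B\eta+\sqrt\eta).$$

For explicit bounds we use a variance-weighted version of the square-root regularizer of Audibert and Bubeck (2009). That regularizer was applied to semi-bandits by Audibert et al. (2014) and to occupancy measures by Jin and Luo (2020). The tail bound uses biased estimates, as in Auer et al. (2002).

**Lemma 11 (An explicit strategy).** In Definition 6, replace $\mathcal K(E)$ by any compact convex set $\mathcal K\subseteq[0,1]^J$, with $J$ finite, that contains a point with positive coordinates. Assume that all $\sigma_z>0$, and let $\Gamma=\max_{\mu\in\mathcal K}\sum_z\sigma_z\sqrt{\mu(z)}$. For all $B,\ell,\iota>0$, each of the following is achieved by some strategy for all $\|\theta\|_\infty\le B$.

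1. $\mathbb E\mathcal L\le\sqrt8\,\Gamma+\iota$.
2. $\mathbb P\big(\mathcal L>(\sqrt8+2\sqrt{2\ell})\Gamma+Y\big)\le2\exp(-\ell)$, for a random variable $Y\ge0$ with $\mathbb EY\le\iota$.

For a closed set $E$, define
$$\Gamma(E)=\max_{\mu\in\mathcal K(E)}\sum_z\sigma_z\sqrt{\mu(z)},\qquad\bar V(E)=\max_{\mu\in\mathcal K(E)}\sum_z\mu(z)\sigma_z^2 .$$
Then $\bar V(E)\le\Gamma(E)^2\le\sum_{z\in E}\sigma_z^2$. Call a state *tied* if it has at least two actions in $E$, and call its pairs in $E$ tied as well. Let $d(E)$ be the number of tied pairs plus the number of loops in $E$ that have no tied pair.

**Corollary 12 (Explicit bounds).**

1. $G(p,E,\sigma)\le\sqrt8\,\min\big\{\Gamma(E),\sqrt{d(E)\bar V(E)}\big\}$.
2. $\mathfrak C(M)\le\sqrt{d(\mathcal Z_0)(4\Psi+2)}$.
3. Let $M$ be ergodic, and suppose that all $\mu\in\mathcal K(E)$ have the same state marginal $\nu$. At each tied state, suppose that $\Sigma_s=\sum_{a:(s,a)\in E}\sigma^2_{s,a}$ is positive and has no term above $\Sigma_s/2$. Then
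$$\tfrac18\sum_{s\text{ tied}}\sqrt{\nu(s)\Sigma_s}\ \le\ G(p,E,\sigma)\ \le\ \sqrt8\sum_{s\text{ tied}}\sqrt{\nu(s)\Sigma_s}.$$

## 5. Variance-Aware Regret Bound for GaussSim

We can now state the main result.

**Theorem 13 (Exact variance-aware regret).** There are universal constants $\alpha,c>0$ with the following property. Run GaussSim with $m=\lfloor T^{1/14}\rfloor$ and $\bar\tau=T^\alpha$, playing arbitrarily if $m<2$. Let $M$ be any communicating MDP, and put $\varepsilon=T^{-1/3}$.

1. For every $T$,
$$\mathbb E\mathfrak R_T\le\mathfrak C_\varepsilon(M)\sqrt T+cT^{7/15}+(SA\tau)^c .$$
2. If $x_T\to0$ and $x_T\sqrt T\to\infty$, then
$$\lim_{T\to\infty}\ \sup_{M'\in\mathcal N_{x_T}(M)}\frac{\mathbb E_{M'}\mathfrak R_T}{\sqrt T}=\mathfrak C(M).$$
3. Let $\delta\in(0,1)$. Suppose that Step 3 instead uses the strategy of Lemma 11(2), with $\ell=\log(4/\delta)$ and $\iota=1/m$. Then, with probability at least $1-\delta$,
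$$\mathfrak R_T\le7\,\Gamma(\mathcal Z_\varepsilon)\sqrt{T\log(4/\delta)}+cT^{7/15}/\delta+(SA\tau)^c .$$

**Remark 14.** Let $\mathcal M$ be a set of ergodic MDPs that is compact in the parameters $(p,r,v)$. Part 2 and extraction of subsequences show that the worst-case expected regret over $\mathcal M$ is at most $(\sup_{\mathcal M}\mathfrak C+o(1))\sqrt T$. By Theorem 8, no algorithm achieves a smaller coefficient on an open set containing $\mathcal M$. GaussSim does not need to know $\mathcal M$.

**Sketch of proof of Theorem 13.** The full proof is in Appendix C. It has three parts.

*Localization.* Up to polynomial factors in $S$, $A$ and $\bar\tau$, Steps 1 and 2 cost $\sqrt{n\log m}$. They leave only pairs whose gaps have order $e$. On each surviving loop, $h$ nearly equals $b^\star$ plus a constant, so an observation $y$ has variance close to $\sigma_z^2$. By (2), the error in $h$ causes no error in the comparison of gains.

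*Gaussian approximation.* The small added noise makes all the paths $\hat X_z$ jointly close to Brownian paths in total variation. We therefore need no continuity of the selected strategy.

*Execution.* The observations that the strategy requests differ from those that the runs supply. The reserve absorbs this difference. It is cheap to build because it uses only surviving pairs. The regret is then at most $\sqrt T$ times the loss in the game, plus terms of order $\sqrt{n\log m}$.

**An illustrative family.** Let $S$ be even and let every transition be uniform on $\mathcal S$. Give half of the states the base reward $1/4$ and the others $3/4$. Optimal actions earn the base reward, and the other actions earn $1/4$ less, deterministically. Suppose that $j$ states have $q\ge2$ optimal actions and the other states have one.

Here $\mathbf V^\star_z=1/16$ for every $z$. Corollary 12(3) shows that $\mathfrak C(M)$ is within universal factors of $j\sqrt{q/S}$.

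| Ties | Talebi and Maillard (2018) | Zamir et al. (2026a) | Theorems 8 and 13 |
|---|---|---|---|
| $j=1,\ q=2$ | $S\sqrt A$ | $\sqrt{SA}$ | $\Theta(1/\sqrt S)$ |
| $j=S,\ q=2$ | $S\sqrt A$ | $\sqrt{SA}$ | $\Theta(\sqrt S)$ |
| $j=S,\ q=A$ | $S\sqrt A$ | $\sqrt{SA}$ | $\Theta(\sqrt{SA})$ |

*Table 1: Coefficient of $\sqrt T$ near $M$. Logarithmic factors are omitted from the two earlier bounds. The last column has none.*

## 6. Conclusion

Around any communicating MDP, the optimal coefficient of $\sqrt T$ is determined by the optimal stationary distributions and the local variances on their support. One algorithm attains this coefficient everywhere.

Two questions remain open. The first is whether the exact constant can be attained in polynomial time. The second is how small the remainder can be. Ours is far from practical, and its mixing time can be exponentially larger than the diameter.

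## Appendix A. Regret Lower Bound

We prove Theorem 8. Pass to a subsequence along which the normalized worst-case regret converges to its lower limit $\rho$. We may assume that $\rho$ is finite. Fix $B>0$ and an integer $m>3\kappa$, and put $n=\lfloor T/m\rfloor$. Let $\theta$ range over $[-B,B]^{\mathcal Z_0}$, extended by zero outside $\mathcal Z_0$. All $O$ and $o$ terms below are uniform in $\theta$.

**The perturbed MDPs.** For an outcome $(R,s')$ of $z$, let $\zeta_z=R+b^\star(s')-r_z-p_zb^\star$. Define $M_\theta$ as follows.

- If $\sigma_z>0$, tilt the law of the outcome by a density proportional to $\exp\big(\theta_z\zeta_z/(\sigma_z^2\sqrt T)\big)$.
- If $\sigma_z=0$, add $\theta_z/\sqrt T$ to the reward.

These changes preserve the transition supports and the independence of reward and next state. The rewards lie in $[-B/\sqrt T,1+B/\sqrt T]$. Mapping this interval affinely onto $[0,1]$ gives a member of $\mathcal N_{x_T}(M)$ for large $T$, and it changes the regret by a factor $1+o(1)$. We thus have an algorithm with $\mathbb E_\theta\mathfrak R_T\le(\rho+o(1))\sqrt T$ on every $M_\theta$.

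A Taylor expansion gives
$$r_z^\theta+p_z^\theta b^\star-b^\star(s_z)=g^\star-\varphi_z+\theta_z/\sqrt T+O(1/T).$$
Average this identity over the loops in $\mathcal Z_0$ and use Lemma 5(5). This yields
$$g^\star(M_\theta)\ge g^\star+\max_{\mu\in\mathcal K(\mathcal Z_0)}\langle\mu,\theta\rangle/\sqrt T-O(1/T).$$
Now sum the same identity along the trajectory. With $f$ the vector of empirical pair frequencies, we get
$$\rho+o(1)\ge\max_{\mu\in\mathcal K(\mathcal Z_0)}\langle\mu,\theta\rangle-\mathbb E_\theta\langle f,\theta\rangle+\sqrt T\,\mathbb E_\theta\langle f,\varphi\rangle .\tag{3}$$
In particular, $\mathbb E_\theta\langle f,\varphi\rangle=o(1)$.

**Frequencies are almost stationary.** For $j\le m$, let $f_j$ be the frequencies during the $j$-th batch of $n$ steps. Let $\mu_j$ be the Euclidean projection of $f_j$ onto $\mathcal K(\mathcal Z_0)$.

The error of $f_j$ in each flow equation of $M$ is the sum of three terms: a boundary term $O(1/n)$, an average of $n$ bounded martingale differences, and an $O(T^{-1/2})$ term from the change of kernel. Its mean absolute value is therefore $o(1)$. Also $\mathbb E_\theta\langle f_j,\varphi\rangle=o(1)$.

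The probability vectors with no flow error and zero mean gap form exactly $\mathcal K(\mathcal Z_0)$. Compactness of the simplex thus gives $\mathbb E_\theta\|f_j-\mu_j\|_1=o(1)$. By (3),
$$\mathbb E_\theta\frac1m\sum_{j\le m}\Delta_\theta(\mu_j)\le\rho+o(1).\tag{4}$$

**Generating outcomes from paths.** Let $z\in\mathcal Z_0$ have $\sigma_z>0$. An increment of $X_z$ of length $1/m$, multiplied by $\sqrt m/\sigma_z$, is a variable $\xi\sim N(a,1)$ with $a=\theta_z/(\sigma_z\sqrt m)$.

Consider the statistic $U=\sum\zeta_z/(\sigma_z\sqrt n)$ of a block of $n$ outcomes under $M$. Map $\xi$ to a value of $U$ by the quantile transform from $N(0,1)$. Then draw a block from its conditional law under $M$ given $U$. This procedure does not use $\theta$.

When $a=0$, the block has its exact law under $M$, and $U\to\xi$ almost surely by the central limit theorem. Take this joint law of $\xi$ and the block as a reference. The procedure under drift $\theta_z$ has density $\exp(a\xi-a^2/2)$. The law of a block under $M_\theta$ is obtained from the density
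$$\exp\big(a\sqrt{nm/T}\,U-a^2/2+o(1)\big).$$
By Scheffé's lemma, the difference of these densities tends to zero in $L^1$ along every convergent sequence of drifts. It therefore does so uniformly.

If $\sigma_z=0$, the path reveals $\theta_z$, and outcomes can be generated exactly. Outside $\mathcal Z_0$ their law is known. From the increments over $[(i-1)/m,i/m]$ we thus obtain a table of $m$ blocks per pair. Its law is within $o(1)$ in total variation of a table of independent outcomes of $M_\theta$.

**The strategy.** First play the vector $\bar\mu$ of Lemma 5(2) for time $3\kappa/m$. Then, for $j=1,\dots,m$, simulate the algorithm's $j$-th batch on the table and play $\mu_j$ for time $1/m$. If a required entry is not yet available, play arbitrarily from then on.

Before batch $j$, at least $\min\{m,\,2+\sum_{i<j}\mu_i(z)\}$ blocks of $z$ are available. By the end of that batch, the algorithm needs at most $n\min\{m,\,1+\sum_{i<j}f_i(z)\}$ entries. So no entry is missing when $\sum_j\|f_j-\mu_j\|_1\le1$, which has probability $1-o(1)$.

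By (4), $G_B(p,\mathcal Z_0,\sigma)\le6B\kappa/m+\rho+o(1)$. Let $T$, then $m$, and then $B$ tend to infinity. ∎

## Appendix B. Comparison Inequalities

### B.1 Proof of Lemma 9

Monotonicity in $\sigma$ follows by adding independent noise to the paths. Homogeneity follows by rescaling them.

Let $\theta\in[-B,B]^{E'}$. Extend it to $E$ with the value $-B'$, where $B'=4\tau B(1+\kappa)$. By Lemma 5(2), a loop $C\subseteq E$ that is not contained in $E'$ has
$$\langle\mu_C,\theta\rangle\le B-B'/(2\tau)=-B-2B\kappa .$$
Both games therefore have the same optimum, and such a loop has loss rate at least $2B\kappa$.

Run a strategy for $E$, simulating the paths outside $E'$. Decompose each of its choices into loops. Replace each unit of time on a loop not contained in $E'$ by $\kappa$ units on $\bar\mu\in\mathcal K(E')$. This reveals at least as much of every path in $E'$, costs no more, and takes at least as long. Hence $G_B(p,E',\sigma)\le G_{B'}(p,E,\sigma)$. ∎

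### B.2 Proof of Lemma 10

Since $G_B\le2B$, we may assume $\eta\le1$. Let $X'$ denote the paths of the primed game, and let $\kappa'=2SA\tau'$.

First reveal a length $2\eta$ of every path, at cost at most $4B\kappa'\eta$. Then run a strategy for the unprimed game. When it chooses $\sum w_C\mu_C$, play $\sum w_C\mu'_C$ for the same duration. When it has requested a length $u\le1$ of a path, we hold a length at least $u+\eta\ge(1+\eta)u$. We supply its paths as follows.

- If $\sigma_z\ge\eta$, use $X'_z((1+\eta)u)/(1+\eta)$. This has drift $\theta_z$ and variance rate $\sigma_z'^2/(1+\eta)\le\sigma_z^2$. Add independent Brownian noise to reach the rate $\sigma_z^2$, and put $\tilde\theta_z=\theta_z$.
- If $\sigma_z<\eta$, let $\tilde\theta_z$ be $X'_z(2\eta)/(2\eta)$ clipped to $[-B,B]$. Since $\sigma_z'^2\le2\eta^2$, we have $\mathbb E|\tilde\theta_z-\theta_z|\le\sqrt\eta$. Supply a freshly simulated path with drift $\tilde\theta_z$ and variance rate $\sigma_z^2$.

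Given $\tilde\theta$, the strategy faces exactly the unprimed game with drift $\tilde\theta$. Our loss rate exceeds its loss rate by at most $2\|\tilde\theta-\theta\|_\infty+2SAB\eta$. The total expected excess is at most $4B\kappa'\eta+2SA\sqrt\eta+2SAB\eta$, which is within the stated bound. ∎

### B.3 Proof of Lemma 11

Let $\bar\mu\in\mathcal K$ have positive coordinates, and put $\mathcal K'=(1-\eta)\mathcal K+\eta\bar\mu$. Restricting to $\mathcal K'$ changes the optimum by at most $2B|J|\eta$. Choose $\eta>0$ so that this is at most $\iota/2$.

Let $\Phi(\mu)=\sum_z\sigma_z\sqrt{\mu(z)}$, and let $\lambda$ maximize $\Phi$ on $\mathcal K'$. First-order optimality gives
$$\sum_z\mu(z)\sigma_z/\sqrt{\lambda(z)}\le\Phi(\lambda)\le\Gamma\qquad\text{for all }\mu\in\mathcal K'.\tag{5}$$

Fix $\beta\ge0$ and use $q$ rounds of length $1/q$. In round $j$, play the maximizer $\mu_j$ of $\langle\mu,\sum_{i<j}y_i\rangle+\sqrt2\,\Phi(\mu)$ over $\mathcal K'$, where
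$$y_j(z)=\frac{\theta_z}q+\frac{\sigma_z\xi_{j,z}}{\sqrt{q\mu_j(z)}}+\frac{\beta\sigma_z\sqrt{\lambda(z)}}{q\mu_j(z)} .$$
The first two terms together are the observed increment of $X_z$ divided by $\mu_j(z)$. Given the past, the $\xi_{j,z}$ are independent standard normal variables.

Let $\mu^\star$ maximize $\langle\cdot,\theta\rangle$ on $\mathcal K'$. We telescope the potential $x\mapsto\max_{\mu\in\mathcal K'}\{\langle\mu,x\rangle+\sqrt2\,\Phi(\mu)\}$ and use the first-order optimality of each $\mu_j$. This gives
$$\sum_j\langle\mu^\star-\mu_j,y_j\rangle\le\sqrt2\,\Gamma+\sum_{j,z}\max_{u\in[0,1]}\Big\{(u-\mu_j(z))y_j(z)-a_{j,z}\big(\sqrt u-\sqrt{\mu_j(z)}\big)^2\Big\},$$
where $a_{j,z}=\sigma_z/\sqrt{2\mu_j(z)}$. The subtracted terms form the Bregman divergence of $-\sqrt2\,\Phi$.

Drop the indices. If $|y|\le a/2$, maximizing a quadratic in $\sqrt u$ bounds the maximum by $\mu y^2/(a-y)$. Otherwise the maximum is at most $|y|$. In both cases it is at most $\mu y^2/a+4|y|^3/a^2$.

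Coordinates are bounded below on $\mathcal K'$. The last expression is therefore at most
$$\sqrt2\,\sigma_z\sqrt{\mu_j(z)}\,\xi_{j,z}^2/q+O(q^{-3/2})(1+|\xi_{j,z}|^3).$$
The variables $\xi_{j,z}^2-1$ are martingale differences. So the sum over $j$ and $z$ is at most $\sqrt2\,\Gamma$ plus a nonnegative variable of mean $O(q^{-1/2})$, uniformly in $\theta$. For large $q$ we obtain
$$\mathcal L\le(\sqrt8+\beta)\Gamma+N-\sum_z\mu^\star(z)(U_z+\beta_zQ_z)+Y,$$
with $Y\ge0$ and $\mathbb EY\le\iota$. Here $\beta_z=\beta\sqrt{\lambda(z)}/\sigma_z$ and
$$N=\sum_{j,z}\sigma_z\sqrt{\frac{\mu_j(z)}q}\,\xi_{j,z},\qquad U_z=\sum_j\frac{\sigma_z\xi_{j,z}}{\sqrt{q\mu_j(z)}},\qquad Q_z=\sum_j\frac{\sigma_z^2}{q\mu_j(z)} .$$
Taking $\beta=0$ and expectations proves part 1.

For part 2, take $\beta=\sqrt{\ell/2}$. The martingale $N$ has conditionally Gaussian increments and predictable variance at most $\Gamma^2$. So $N\le\Gamma\sqrt{2\ell}$ except with probability $\exp(-\ell)$.

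Next, $H_z=-2\beta_z(U_z+\beta_zQ_z)$ satisfies $\mathbb E\exp(H_z)=1$. By (5), the weights $w_z=\mu^\star(z)\sigma_z/(\Gamma\sqrt{\lambda(z)})$ sum to at most one. Convexity gives $\mathbb E\exp(\sum_zw_zH_z)\le1$. Except with probability $\exp(-\ell)$, we therefore have
$$-\sum_z\mu^\star(z)(U_z+\beta_zQ_z)=\frac\Gamma{2\beta}\sum_zw_zH_z\le\frac{\Gamma\ell}{2\beta}.$$
Finally, $\beta+\ell/(2\beta)=\sqrt{2\ell}$. ∎

### B.4 Proof of Corollary 12

For the upper bounds we may assume that all $\sigma_z>0$, by Lemma 9 and a limit.

*Part 1.* Lemma 11 gives $G\le\sqrt8\,\Gamma(E)$. For the other bound, let $J$ consist of the tied pairs and one pair from each loop of $E$ without tied pairs. Then $|J|=d(E)$.

Start with a pair $j\in J$ and follow the unique actions in $E$ until a state of $J$ is reached. This takes finite expected time, because every loop in $E$ meets $J$. Let $\nu_j(z)$ be the expected number of plays of $z$ during this excursion, including the initial play. The flow equations outside $J$ determine $\mu$ from its restriction to $J$. They give
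$$\mu=\sum_{j\in J}\mu(j)\nu_j\qquad\text{for all }\mu\in\mathcal K(E).$$

In a round of length $t$, split the new part of $X_z$ into pieces of lengths $t\mu(j)\nu_j(z)$. For each $j$, sum the increments of these pieces over $z$. Given the past, the sums are independent Gaussians with means $t\mu(j)\langle\nu_j,\theta\rangle$ and variances $t\mu(j)\langle\nu_j,\sigma^2\rangle$.

The strategy of Lemma 11 uses only increments, so it applies to these observations on $J$, with the same loss. By Cauchy–Schwarz, its parameter $\Gamma$ is at most $\sqrt{|J|\bar V(E)}$.

*Part 2.* This is the usual total-variance computation. Center $b^\star$ so that $|b^\star|\le\Psi/2$. For $\mu\in\mathcal K(\mathcal Z_0)$,
$$\langle\mu,\mathbf V^\star\rangle=\sum_z\mu(z)\big(b^\star(s_z)^2-(p_zb^\star)^2\big)\le\Psi\sum_z\mu(z)|r_z-g^\star|\le\Psi/2 .$$
The last step uses $g^\star=\langle\mu,r\rangle$ and $r_z\in[0,1]$. Hence $\bar V(\mathcal Z_0)\le\Psi/2+1/4$, and part 1 applies.

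*Part 3.* Untied coordinates are constant on $\mathcal K(E)$, so they do not affect the loss. Lemma 11 on the tied coordinates, with Cauchy–Schwarz, gives the upper bound.

For the lower bound, choose a special action independently at each tied state $s$, with probabilities $w_a=\sigma_{s,a}^2/\Sigma_s$. Give the other actions there the drift $-x_s$, where $x_s=\frac12\sqrt{\Sigma_s/\nu(s)}$. All remaining drifts are zero. By ergodicity, the pairs with zero drift form a loop, so the optimum is zero.

Fix $s$ and the choices at the other states. Let $f_a=u_{s,a}(1)/\nu(s)$, so that $\sum_af_a=1$. Let $\mathbb P_a$ be the law when $a$ is special, and let $\mathbb P_0$ be the law when all drifts at $s$ equal $-x_s$. For $w_a>0$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_a)=x_s^2\nu(s)\,\mathbb E_0f_a/(2\sigma_{s,a}^2).$$
Since $w_a\le1/2$, Pinsker's and Jensen's inequalities give
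$$\sum_aw_a\mathbb E_af_a\le\tfrac12+\tfrac12x_s\sqrt{\nu(s)/\Sigma_s}=\tfrac34 .$$
State $s$ therefore contributes at least $x_s\nu(s)/4=\frac18\sqrt{\nu(s)\Sigma_s}$ to the average loss. ∎

## Appendix C. Regret Upper Bound

We first analyze GaussSim for arbitrary parameters with $\bar\tau\ge\tau$ and $2\le m\le T^{1/14}$. The letter $K$ denotes a factor $(SA\bar\tau)^{c'}$, where $c'$ is universal and may change from line to line.

We assume that $m$ divides $T$. This loses nothing. The sums bounded in Lemma 17 have nonnegative terms, rounding increases $\sqrt T$ by at most one, and $G,\Gamma\le K$.

The definitions give $n\ge m^{13}$, $e_1\ge1$, $e_{k-1}\le2e_k$, $e\ge1/T$, and
$$\sum_kn_ke_k\le K\sqrt{n\log m},\qquad e\le\frac{Km}{\sqrt T}\le\frac K{m^6},\qquad B\le K\sqrt{m\log m}.\tag{6}$$

**Good events.** Draw the first $n_0$ transitions of each pair in advance, and define
$$\Omega_0=\{\max_z\|\hat p_z-p_z\|_1\le1/(m\bar\tau)\}.$$
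Since $n_0/m^2\ge T^{4/21}$, Hoeffding's inequality and $\exp(-x)\le6!/x^6$ give $\mathbb P(\Omega_0^c)\le K/T$.

Almost surely $\hat p_z\ll p_z$ for all $z$. Hence every trip has conditional mean duration at most $\tau$. On $\Omega_0$, Lemma 5(5) shows that the loops are correct and that every required travel policy exists. It also gives $\hat\tau\le2\tau$ and $\|\hat\mu_C-\mu_C\|_\infty\le1/m$.

For $k\ge1$, let $\Omega_k$ be the event that $\Omega_{k-1}$ holds and that, in phase $k$,
$$|\tilde r_z-r_z|+|\tilde v_z-v_z|+\bar\tau\|\tilde p_z-p_z\|_1\le e_k\qquad\text{for all }z\in E_k.$$
For each pair, apply Hoeffding's inequality with deviation $e_k/(3S\bar\tau)$ to two reward moments and $S$ transition frequencies. A union bound gives $\mathbb P(\Omega_{k-1}\setminus\Omega_k)\le n_k/T$. Put $\Omega=\Omega_{k^\star}$.

For the solution $(g,h)$ of a given phase, write
$$\vartheta_z=r_z+p_zh-h(s_z)-g,\qquad\omega_z^2=v_z+\mathbb V_{p_z}(h).$$
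For the last phase, these are the mean and variance of an observation $y$ in Step 3. We then put $\theta=\sqrt T\vartheta$ on $E$.

The next three lemmas are proved after the theorem.

**Lemma 15.** On $\Omega_k$ we have $\mathcal Z_0\subseteq E_{k+1}$, and every $z\in E_{k+1}$ satisfies
$$|\vartheta_z|\le5\bar\tau e_k,\qquad\varphi_z\le12\bar\tau^2e_k,\qquad|\omega_z^2-\sigma_z^2|\le Ke_k .$$
On $\Omega$ we also have $\|\theta\|_\infty\le B$, and $|\tilde\sigma_z^2-\omega_z^2|\le Ke$ for $z\in E$.

At the start of Step 3, draw in advance an independent sequence of outcomes for each pair, to be revealed as that pair is played. Together with the auxiliary noise, these define $\hat X$ on all of $[0,1]$.

**Lemma 16.** On $\Omega$, given the history before Step 3, the law of $\hat X$ on $[0,1]$ is within $K/m$ in total variation of the law of the paths in the game $(\hat p,E,\hat\sigma)$ with drift $\theta$.

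**Lemma 17.** Whichever strategy is selected in Step 3, there are nonnegative random variables $\mathcal L,Y_1,Y_2$ such that
$$\sum_{t\le T}\varphi_{z_t}\le\sqrt T\,\mathcal L\,\mathbb I_\Omega+Y_1,\qquad\sum_{t\le T}\sigma^2_{z_t}\le T\,\bar V(E)\,\mathbb I_\Omega+Y_2,$$
with $\mathbb EY_1\le K\sqrt{n\log m}$ and $\mathbb EY_2\le Kn$. On $\Omega$, given the history before Step 3, $\mathcal L$ is distributed as the loss of that strategy in $(\hat p,E,\hat\sigma)$ with drift $\theta$.

### C.1 Proof of Theorem 13

**Part 1.** On $\Omega$, Lemma 15 and (6) give $E\subseteq\mathcal Z_{Km/\sqrt T}$, and $\hat\sigma_z^2\le\sigma_z^2+Km^{-3}$ on $E$. Lemma 10 with $\eta=K/m$ yields
$$G_B(\hat p,E,\hat\sigma)\le G_B(p,E,\sigma)+K\sqrt{(\log m)/m}.$$
Combining this with (1) and Lemma 17, we obtain
$$\frac{\mathbb E\mathfrak R_T}{\sqrt T}\le\max_{E'\subseteq\mathcal Z_{Km/\sqrt T},\ E'\text{ closed}}G_B(p,E',\sigma)+K\sqrt{\frac{\log m}m}.\tag{7}$$

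Let $c_0\ge1$ bound all the exponents $c'$ in this appendix, and take $\alpha=1/(1000c_0)$. If $T\le(SA\tau)^{1/\alpha}$, parts 1 and 3 follow from $\mathfrak R_T\le T$, provided that $c\ge1/\alpha$.

Otherwise $m\ge2$, $\bar\tau\ge\tau$ and $K\le T^{1/500}$. Hence $Km/\sqrt T\le\varepsilon$, and Lemma 9 bounds the maximum in (7) by $\mathfrak C_\varepsilon(M)$. Finally, $K\sqrt{n\log m}\le cT^{7/15}$, because $\frac{13}{28}+\frac1{500}<\frac7{15}$.

**Part 2.** We first prove the semicontinuity property
$$\lim_{x\to0}\ \sup_{M'\in\mathcal N_x(M)}\mathfrak C(M')\le\mathfrak C(M).\tag{8}$$
For this purpose, use GaussSim with a *fixed* $m$ and with $\bar\tau=2\tau$. Then (7) holds for every $M'\in\mathcal N_x(M)$ with $x\le1/\tau$, with a factor $K$ that does not depend on $m$, $T$ or $M'$. Let $E'$ be one of the closed sets in the maximum for $M'$. All limits in the next two paragraphs are uniform as $x\to0$ and $T\to\infty$.

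By Lemma 5(5), the distributions and gains of the finitely many loops of $M'$ converge to those of $M$. The optimal gain, which is the largest of these gains, converges too. Every loop in $E'$ is $Km/\sqrt T$-optimal in $M'$. So eventually it is optimal in $M$, and $E'\subseteq\mathcal Z_0$.

Let $f$ be the difference between the bias functions of $M'$ and $M$. Both take values in $[0,2\tau]$. Subtracting the two definitions of the gap shows that $p_zf-f(s_z)\to0$ on $E'$. By Lemma 5(3), the variation of $f$ on each loop in $E'$ tends to zero. Hence $\sigma'_z\to\sigma_z$ on $E'$.

For small $x$ and large $T$, Lemma 10 therefore applies with $\eta=1/m$. With Lemma 9 and (7), it gives
$$\sup_{M'\in\mathcal N_x(M)}\mathbb E_{M'}\mathfrak R_T/\sqrt T\le\mathfrak C(M)+K\sqrt{(\log m)/m}.$$
If $M'\in\mathcal N_{x/2}(M)$, then $\mathcal N_{x/2}(M')\subseteq\mathcal N_x(M)$. Theorem 8 at $M'$ thus bounds $\mathfrak C(M')$ by the same right-hand side. Since $m$ is arbitrary, (8) follows.

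Now take $M'\in\mathcal N_{x_T}(M)$, with gaps $\varphi'$. Define $M''$ by replacing each reward $R$ at $z$ with
$$\big(R+\varphi'_z\,\mathbb I\{\varphi'_z\le\varepsilon\}\big)/(1+\varepsilon).$$
The gain and bias of $M'$, divided by $1+\varepsilon$, solve the optimality equation of $M''$. The pairs with zero gap in $M''$ are exactly those with $\varphi'_z\le\varepsilon$. By homogeneity, $\mathfrak C_\varepsilon(M')=(1+\varepsilon)\mathfrak C(M'')$.

Moreover, $M''\in\mathcal N_{x_T+3\varepsilon}(M)$, and $\tau'\le2\tau$ for large $T$. Part 1 and (8) show that the upper limit is at most $\mathfrak C(M)$. Theorem 8 gives the matching lower limit.

**Part 3.** Write $\Gamma=\Gamma(\mathcal Z_\varepsilon)$. On $\Omega$ we have $E\subseteq\mathcal Z_\varepsilon$, $\|\hat\mu_C-\mu_C\|_\infty\le1/m$ and $\hat\sigma_z\le\sigma_z+Km^{-3/2}$. So the parameter of Lemma 11 for the estimated game is at most $\Gamma+K/\sqrt m$. Also $\bar V(E)\le\Gamma^2$.

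Exclude the event of Lemma 11(2), which has probability at most $\delta/2$. Apply Markov's inequality at level $\delta/12$ to each of $Y$, $Y_1$ and $Y_2$. Outside these events,
$$\sum_t\varphi_{z_t}\le(\sqrt8+2\sqrt{2\ell})\Gamma\sqrt T+\frac{K\sqrt{n\log m}}\delta,\qquad\sum_t\sigma^2_{z_t}\le w:=T\Gamma^2+\frac{Kn}\delta .$$
Since $|\chi_t|\le1+D$, the inequality of Freedman (1975) gives
$$\mathbb P\Big(\sum_t\chi_t>\sqrt{2w\ell}+(1+D)\ell,\ \ \sum_t\sigma^2_{z_t}\le w\Big)\le\exp(-\ell)=\delta/4 .$$
Insert these bounds into (1), and use $\ell\le4/\delta$ and $\sqrt8+3\sqrt{2\ell}\le7\sqrt\ell$. The remainder is bounded as in part 1. ∎

### C.2 Proof of Lemma 15

Assume inductively that $\mathcal Z_0\subseteq E_k$. On $\Omega_k$ we have $|\psi_z+\vartheta_z|\le e_k$. The point $(g^\star+e_k,b^\star)$ is feasible, so $g\le g^\star+e_k$. By (2), every loop $C\subseteq E_k$ satisfies
$$\big|\langle\mu_C,\psi\rangle-\langle\mu_C,\varphi\rangle-(g-g^\star)\big|\le e_k .\tag{9}$$

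For an optimal loop, (9) gives $g\ge g^\star-e_k$ and $\langle\mu_C,\psi\rangle\le2e_k$. By Lemma 5(2), $\psi_z\le4\tau e_k$ on that loop, so it survives.

For a surviving loop, $|\vartheta_z|\le\psi_z+e_k\le5\bar\tau e_k$. Also, (9) gives $\langle\mu_C,\varphi\rangle\le6\bar\tau e_k$, so $\varphi_z\le12\bar\tau^2e_k$. The function $f=h-b^\star$ satisfies
$$p_zf-f(s_z)=\vartheta_z+\varphi_z+g-g^\star .$$
By Lemma 5(3), $f$ varies by at most $Ke_k$ on the states of $C$, which contain the support of $p_z$. The standard deviations of $h$ and $b^\star$ under $p_z$ thus differ by at most $Ke_k$. Both are at most $\bar\tau$, so $|\omega_z^2-\sigma_z^2|\le Ke_k$.

The bound on $\theta$ follows from the definition of $B$. The last claim follows from $|\mathbb V_{\tilde p_z}(h)-\mathbb V_{p_z}(h)|\le3\bar\tau^2\|\tilde p_z-p_z\|_1$ and $1/T\le e$. ∎

### C.3 Proof of Lemma 16

We use Lindeberg's replacement method. For a Borel set $I\subseteq\mathbb R$, let $f(x)=\mathbb P(x+m^{-2}\xi\in I)$. Differentiating the Gaussian density gives $|f''|\le m^4$ and $|f'''|\le2m^6$.

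Before the noise is added, an increment equals $\theta_z/m$ plus a sum of $n$ independent terms $(y-\vartheta_z)/\sqrt T$. Each term is centered, has variance $\omega_z^2/T$, and is bounded by $K/\sqrt T$. Replace the terms one at a time by $N(0,\tilde\sigma_z^2/T)$ variables. By Taylor's formula, Lemma 15 and (6), the expectation of $f$ changes in total by at most
$$Kn\Big(\frac{e\,m^4}T+\frac{m^6}{T^{3/2}}\Big)=K\Big(e\,m^3+\frac{m^5}{\sqrt T}\Big)\le\frac K{m^2}.$$

Each increment is therefore within $K/m^2$ in total variation of $N(\theta_z/m,\hat\sigma_z^2/m)$. There are at most $SAm$ independent increments. Filling in the bridges cannot increase total variation, and it turns the Gaussian increments into the required Brownian paths. ∎

### C.4 Proof of Lemma 17

**The reserve suffices.** Work on $\Omega$. Let $N_{\rm run}(z)$ count the plays of $z$ in a run, and set
$$F=\sum_{\text{executed runs}}\ \sum_z\big|N_{\rm run}(z)-nw_C\mu_C(z)\big| .$$
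For this definition we let the algorithm finish its instructions even after time $T$. There are at most $SAm$ runs. Lemma 5(4) gives $\mathbb E[F\,\mathbb I_\Omega]\le Km\sqrt n\le Kn/m$.

To reach time $j/m$, the strategy needs at most $Tu_z((j-1)/m)+2n$ observations of $z$. Since $\|\hat\mu_C-\mu_C\|_\infty\le1/m$,
$$Tu_z\Big(\frac{j-1}m\Big)=\sum_{\text{earlier runs}}nw_C\hat\mu_C(z)\le\sum_{\text{earlier runs}}N_{\rm run}(z)+F+n .$$
The reserve holds $4n$ observations of $z$. A shortage therefore implies $F>n$, which has probability at most $K/m$.

**Steps outside the runs.** Each step $t\le T$ either belongs to a run on $\Omega$ or falls into one of three groups.

- *All steps on $\Omega_0^c$, the steps of Step 1, and all trips.* Their expected number is at most $K(n_0+m+\log T)\le K\sqrt n$. Each has gap at most $1+D$.
- *On $\Omega_{k-1}$, the non-travel steps of phase $k$, and all later non-travel steps if $\Omega_k$ fails.* By Lemma 5(2), their expected number is at most $Kn_k+T\cdot n_k/T$. They use pairs of $E_k$, whose gaps are at most $Ke_k$ by Lemma 15, or by $e_1\ge1$ when $k=1$.
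- *On $\Omega$, the non-travel steps that build the reserve or follow a shortage.* Their expected number is at most $Kn$. Their gaps are at most $Ke$.

These groups contain at most $Kn$ steps in expectation, each with $\sigma_z^2\le K$. By (6), their expected total gap is at most $K\sqrt{n\log m}$.

**The runs.** On $\Omega$, the runs contribute at most $T\bar V(E)+KF$ to $\sum_t\sigma^2_{z_t}$. This proves the second inequality of the lemma.

The set $E$ contains an optimal loop. So by (2), every loop $C\subseteq E$ satisfies
$$\sqrt T\langle\mu_C,\varphi\rangle=\max_{C'\subseteq E}\langle\mu_{C'}-\mu_C,\theta\rangle\le\hat\Delta_\theta(\hat\mu_C)+2SAB/m,$$
where $\hat\Delta_\theta$ is the loss rate of the estimated game.

Let $\hat{\mathcal L}$ be the loss of the strategy on the complete paths $\hat X$. Since $\hat\Delta_\theta$ is affine and nonnegative, the total gap of the runs is at most
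$$\sqrt T\hat{\mathcal L}+2SAB\sqrt T/m+KeF .$$

By Lemma 16, we can couple $\hat X$ with exact paths of the game so that they differ with probability at most $K/m$. Let $\mathcal L$ be the loss on the exact paths, with the same internal randomness. Then $\hat{\mathcal L}\le\mathcal L+2B\,\mathbb I\{\text{the paths differ}\}$.

Since $B\sqrt T/m=5\bar\tau ne$, each error term has expectation at most $Kne\le K\sqrt{n\log m}$. ∎

## Appendix D. Background Material on Undiscounted MDPs

We prove Lemma 5. Inside a loop, the expected time to hit a given state $s'$ is at most $\tau$. To see this, apply Definition 4 with $U$ consisting of $s'$ and all states outside the loop.

*Part 1.* Pairs charged by $\mu$ lead only to states charged by $\mu$. Choosing one charged action at each such state gives a loop $C$ in the support of $\mu$. Subtract the largest multiple of $\mu_C$ that keeps the vector nonnegative, and repeat. The support shrinks each time, so at most $SA$ loops are used.

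Next, fix a pair $z$. Use it at $s_z$, and elsewhere use a policy leading to $s_z$. The state $s_z$ is then recurrent, so $z$ belongs to a loop.

*Part 2.* The mean return time $1/\mu_C(z)$ is at most $1+\tau\le2\tau$. To obtain $\bar\mu$, choose a loop in $E$ through each pair of $E$ and average their distributions.

*Part 3.* Apply optional stopping to $f(s_t)$, started at one state of the loop and stopped on hitting another.

*Part 4.* The case $z\notin C$ is trivial. For $z\in C$, let $u(s)$ be the mean hitting time of $s_z$ inside the loop, and put $h=-\mu_C(z)u$. Then $h$ has span at most $\tau$, and
$$\mathbb I\{y=z\}-\mu_C(z)=h(s_y)-p_yh\qquad\text{for all }y\in C.\tag{10}$$
Summing along the trajectory leaves a boundary term of size at most $\tau$ and a martingale with variance at most $\tau^2\ell$.

*Part 5.* Let $(\pi,U)$ be as in Definition 4, with mean hitting times $u\in[0,\tau]^{\mathcal S}$. Outside $U$,
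$$p'_{s,\pi(s)}u\le u(s)-1+x\tau/2\le u(s)-1/2 .$$
So under $p'$ the set $U$ is hit in mean time at most $2\tau$.

Under either stated hypothesis, each recurrent class of $\pi$ under $p$ cannot be left under $p'$. Apply the preceding bound to the sets $U$ that contain one state from each class. It shows that these classes remain irreducible and that no other class appears. Hence the loops agree.

Now suppose that the loops agree. A set is reachable from every state exactly when it meets every recurrent class. So the admissible pairs $(\pi,U)$ agree too, which shows that $p'$ is communicating and that $\tau'\le2\tau$. Finally, averaging (10) under $\mu'_C$ gives
$$\mu'_C(z)-\mu_C(z)=\sum_y\mu'_C(y)(p'_y-p_y)h,$$
whose absolute value is at most $\tau x$. ∎
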